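\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\forget}{\mathrm{forget}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{Convexity Explains Few-shot and One-shot Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theories of few-shot learning usually assume that the class to be learned is ``compact'' in the latent space, that is, concentrated away from the centre of the data. We prove that this holds automatically for almost every class of any sufficiently informative classifier with convex decision regions, such as a network with a linear last layer. The key is a sharp distribution-free inequality. If the latent vector is an arbitrary signal plus Gaussian noise of variance $\tau^2$, then the variance of the class centroids is at least $2\tau^2$ times the mutual information between label and signal.

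We then determine how many examples a convex class in $\Real^n$ requires. If labels carry $H$ nats ($H\approx\log M$ for $M$ classes), almost every class is learned from order $n/H$ examples, and from order $1+n/H^2$ if the signal is log-concave. Neither order can be improved. For Gaussian data we also settle the worst case, up to logarithmic factors. One example suffices for every convex class of mass $e^{-H}$ that is not flat once $H$ exceeds $\sqrt n$. Below this threshold the logarithm of the required number of examples is $\sqrt n/H$.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(x,y)$ and $|x|$ are the Euclidean inner product and norm in $\Real^n$, $n\geq2$, and $a_+=\max\{a,0\}$;
\item $\gamma$ is the standard Gaussian measure and $Z$ is a vector with law $\gamma$; $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail on $\Real$;
\item $\KL$ is relative entropy and $\mathcal I(\cdot\,;\cdot)$ is mutual information, both in nats;
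\item $c,C$ are positive absolute constants, and $C_\varepsilon,n_\varepsilon$ depend only on $\varepsilon$.
\end{itemize}

\section{Introduction}

A trained network can often be taught a new class by averaging the latent vectors of a few examples \cite{snell}. Tyukin, Gorban, Alkhudaydi and Zhou \cite{source} formalised this task and solved it, by stochastic separation \cite{sst}, for classes lying in a ball that avoids the centre of the data. They proposed that this kind of compactness is the key to few-shot learning, and that classes without it may need exponentially many examples.

Later theories also take the geometry of the class as given. They assume small granules \cite{granules}, localisation in a feature space \cite{sutton}, a favourable ratio of signal to noise \cite{sorscher}, or neural collapse \cite{galanti}. The recent characterisation of one-shot separability in \cite{oneshot} concerns individual points. This leaves open why whole classes should be compact, especially classes on which the network was never trained.

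We show that convexity is enough. If the latent space \emph{admits} a classifier with convex decision regions and informative labels, then almost all of its classes are compact. The learner does not need to know this classifier. Here and below, ``almost all'' means all except a small fraction of the probability mass.

This is unexpected from the viewpoint of learning theory. Convex sets have infinite VC dimension. Even under the Gaussian measure, recovering one takes exponentially many examples in $\sqrt n$, up to logarithms in the exponent \cite{kos,ktz}. Order $n$ examples suffice to detect that Gaussian data were truncated to a convex set \cite{dns}, but such a test does not classify new points. Our results are as follows.
\begin{itemize}
\item Almost every class of a convex partition lies mostly in a half-space at distance about $\tau\sqrt{2H}$ from the centre (Theorem \ref{thm:compact}). Here $\tau$ is the noise level and $H$ is the information in the label. Theorem \ref{thm:thick} is a counterpart for log-concave classes without noise.
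\item Linear and mean-based rules therefore learn almost every class from order $n/H$ examples in general, and from order $1+n/H^2$ examples for log-concave data (Theorem \ref{thm:learn}). No algorithm does better (Theorem \ref{thm:lower}).
\item For Gaussian data, the worst convex class of mass $e^{-H}$ undergoes a transition near $H=\sqrt n$, from one example to about $\exp(\sqrt n/H)$ (Theorems \ref{thm:one} and \ref{thm:worst}).
\end{itemize}

Section \ref{sec:problem} states the problems and assumptions. Section \ref{sec:results} contains the results, their proofs and a discussion, and Section \ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}

\subsection{General setting}

An existing system represents its input by a latent vector $X\in\Real^n$ with law $P$. It receives independent examples $x_1,\dots,x_k$, $k\geq1$, from a new class with law $\nu$. A \emph{rule} uses these examples, and possibly private randomness, to accept or reject a query $y$. Accepted queries receive the new label and all others keep their old one.

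Let $\miss$ be the probability of rejecting an independent $y\sim\nu$, and $\forget$ the probability of accepting an independent $y\sim P$. Both include the randomness of the examples. Put $\err=\miss+\forget$. In the terms of \cite[Problem 2]{source}, the rule achieves $p_n=1-\miss$ and $p_e=1-\forget$.

\subsection{Background}

A \emph{convex partition} is a finite or countable family of disjoint convex sets $K_j$, each of positive probability, whose probabilities sum to one. Let $J$ be the index with $X\in K_J$, and $p_j=P(K_j)$. Class $j$ has law $P_j=P(\cdot\,|K_j)$, centroid $m_j$ and covariance $\Sigma_j$. Any linear multiclass head defines such a partition.

We use the following standard facts.
\begin{itemize}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave (Pr\'ekopa's theorem, see \cite{bl}).
\item[(F2)] Let $Y$ have law $N(s,\Id)$ conditioned on a convex set. Then $\Var\phi(Y)\leq\E|\nabla\phi(Y)|^2$ \cite{bl}. In particular $\Cov Y\preceq\Id$. Since exponential tilts of $Y$ have the same form, $\E e^{(v,Y-\E Y)}\leq e^{|v|^2/2}$.
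\item[(F3)] Let $\xi\in\Real$ have a log-concave density $f$, mean $\mu$ and variance $\sigma^2$. Its support contains $\mu\pm\sigma/e$, because $f\leq1/\sigma$ and each side of $\mu$ has mass at least $1/e$ \cite{lv}. Also $\max f\leq ef(\mu)$ \cite{fradelizi}. Hence $f(x)\leq e/|x-\mu|$, and $\Pr(|\xi|\leq a)\leq11a/|\mu|$.
\item[(F4)] $\KL(\nu\|\nu')\geq\nu(A)\log(1/\nu'(A))-\log2$ for every event $A$.
\end{itemize}

\subsection{Few-shot learning problems}

\begin{problem}[Learning almost every class]\label{prob:most}
Find a rule that makes $\E\,\err_J=\sum_jp_j\err_j$ small for an unknown convex partition. Here $\err_j$ is the error when $\nu=P_j$.
\end{problem}

\begin{problem}[Learning every class]\label{prob:all}
Let $P=\gamma$. Find the least number $k_\varepsilon(n,H)$ of examples for which a single rule has $\err\leq\varepsilon$ for every $\nu=\gamma(\cdot\,|K)$ with $K$ convex and $0<\gamma(K)\leq e^{-H}$.
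\end{problem}

\subsection{Assumptions}

The first assumption only fixes the origin and the scale.

\begin{assume}\label{as:scale}
$\E X=0$ and $\Cov X\preceq\Id$.
\end{assume}

\begin{assume}\label{as:noise}
$X=S+\tau Z$, where $\tau>0$ and the signal $S$ is independent of $Z$ and has finite variance.
\end{assume}

The signal is otherwise arbitrary. It may be discrete, multimodal or heavy-tailed. Under Assumption \ref{as:noise} put
\[
w_j(s)=\Pr(s+\tau Z\in K_j),\qquad \iota=\log\frac{w_J(S)}{p_J},\qquad H_j=\E[\iota\,|\,J=j],\qquad \eta(H)=\E\Big(1-\frac{\iota}{H}\Big)_+ .
\]
Thus $\iota$ is the information density, $\E\iota=\mathcal I(S;J)$, and $\Pr(\iota<-b)\leq e^{-b}$. A small value of $\eta(H)$ means that the label usually carries at least about $H$ nats about the signal.

\begin{rem}\label{rem:labels}
Suppose a true label $L=L(S)$ is uniform on $M$ values and $\Pr(J\neq L)\leq\alpha$. As in \cite{vh},
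\[
\Pr(\iota<\log M-b)\leq\alpha+\E\big[w_L(S)\mathbf 1\{w_L(S)<Mp_Le^{-b}\}\big]\leq\alpha+e^{-b}.
\]
Integrating over $0<b<\log M$, and using $\Pr(\iota<-b)\leq e^{-b}$ for the rest, gives $\eta(\log M)\leq\alpha+2/\log M$.
\end{rem}

\begin{assume}\label{as:lc}
Every $P_j$ has a log-concave density.
\end{assume}

This holds whenever $P$ is log-concave, for example uniform in a ball. We call a class \emph{$r$-thick} if its covariance is at least $r^2\Id$.

\section{Main Results}\label{sec:results}

\subsection{Convex classes are compact}

The first lemma applies the usual interpolation argument for smooth convex functions \cite[Theorem 2.1.5]{nesterov} to the Gaussian measure of a moving convex set.

\begin{lem}\label{lem:key}
Let $K$ be convex with nonempty interior. Put $u(s)=\log\Pr(s+Z\in K)$, $a(s)=\E[s+Z\,|\,s+Z\in K]$ and $\theta=a(0)$. Then $-\Id\preceq\nabla^2u\preceq0$, and for all $s$
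\[
u(s)-u(0)\leq(\theta,a(s))-|\theta|^2/2 .
\]
\end{lem}
{\it Proof of Lemma \ref{lem:key}}. The function $u$ is concave by (F1). The function $u(s)+|s|^2/2=\log\int_Ke^{(s,x)}d\gamma(x)$ is convex, with gradient $a(s)$. In particular $\nabla u(0)=\theta$. Use the convexity at $s$ and the concavity at $0$ to estimate $u(s-\theta)$:
\[
u(s)+(s,\theta)-|\theta|^2/2-(a(s),\theta)\leq u(s-\theta)\leq u(0)+(\theta,s-\theta).
\]
Rearranging gives the claim. $\square$

\begin{thm}[Compactness]\label{thm:compact}
Let Assumption \ref{as:noise} hold. Every convex partition has the following properties.

(a) The centroids satisfy
\begin{equation}\label{eq:kraft}
\sum_jp_j\exp\Big(H_j-\frac{|m_j|^2}{2\tau^2}\Big)\leq1,\qquad\text{and hence}\qquad \E|m_J|^2\geq2\tau^2\,\mathcal I(S;J).
\end{equation}

(b) There are unit vectors $e_j$ such that, for all $H,b,t>0$,
\[
\Pr\big((e_J,X)<\tau(\sqrt{2H}-t)\big)\leq\Pr(\iota<H+b)+e^{-b}+e^{-t^2/2}.
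\]

(c) For $H\geq1$ there are vectors $v_j^*$ with $|v_j^*|\leq1/(\tau\sqrt{2H})$ and $\E(1-(v_J^*,X))_+\leq\eta(H)+2/\sqrt H$.
\end{thm}
{\it Proof of Theorem \ref{thm:compact}}. Rescale so that $\tau=1$. Put $\xi_j=\log(w_j(0)/p_j)$. The cells are disjoint, so
\begin{equation}\label{eq:xi}
\E e^{\xi_J}=\sum_jw_j(0)\leq1,\qquad\Pr(\xi_J>b)\leq e^{-b},\qquad\E(\xi_J)_+\leq1 .
\end{equation}
Let $\theta_j$ and $a_j$ be given by Lemma \ref{lem:key} for $K_j$, and let $A=a_J(S)=\E[X|S,J]$. The lemma says that
\begin{equation}\label{eq:point}
\iota-\xi_J\leq(\theta_J,A)-|\theta_J|^2/2 .
\end{equation}

(a) Averaging (\ref{eq:point}) over class $j$ gives
\begin{equation}\label{eq:class}
H_j-\xi_j\leq(\theta_j,m_j)-|\theta_j|^2/2\leq|m_j|^2/2 .
\end{equation}
Together with (\ref{eq:xi}) this is the first inequality. The second follows by Jensen's inequality.

(b) Put $e_j=\theta_j/|\theta_j|$, with any choice if $\theta_j=0$. Suppose $\iota\geq H+b$ and $\xi_J\leq b$. Then (\ref{eq:point}) forces $\theta_J\neq0$ and
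\[
(e_J,A)\geq H/|\theta_J|+|\theta_J|/2\geq\sqrt{2H}.
\]
Given $(S,J)$, the vector $X$ has a law as in (F2). Hence $(e_J,X-A)<-t$ with probability at most $e^{-t^2/2}$.

(c) Put $v_j^*=\theta_j/(H+|\theta_j|^2/2)$, so that $|v_j^*|\leq1/\sqrt{2H}$. By (\ref{eq:point}),
\[
1-(v_J^*,A)=\frac{H+|\theta_J|^2/2-(\theta_J,A)}{H+|\theta_J|^2/2}\leq\frac{(H-\iota+\xi_J)_+}{H}.
\]
The right side has mean at most $\eta(H)+1/H$. By (F2), $\E|(v_J^*,X-A)|\leq1/\sqrt{2H}$. Adding these bounds proves (c). $\square$

\begin{rem}
Part (b) gives the compactness hypothesis of \cite{source}, up to a small mass and with one ball per class. Indeed, for $0<R<\rho$ the set $\{|x|\leq\rho,\ (e,x)\geq R\}$ lies in the ball with centre $\rho^2e/R$ and squared radius $\rho^4/R^2-\rho^2$. This ball does not contain the origin.
\end{rem}

\begin{rem}
Convexity is essential. For symmetric $S$, a centred ball and its complement both have centroid $0$, yet the label can be informative. The constant $2$ in (\ref{eq:kraft}) is sharp. Let $S$ be a uniformly chosen coordinate vector multiplied by $\tau\sqrt{(2+\delta)\log n}$, and let $J$ index the largest coordinate of $X$. As $n\to\infty$, we have $\mathcal I(S;J)\sim\log n$ and $\E|m_J|^2\sim(2+\delta)\tau^2\log n$.
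\end{rem}

Inequality (\ref{eq:kraft}) is related to the converse for capacity per unit energy \cite{verdu}, which bounds $\mathcal I(S;X)$ by $\E|S|^2/(2\tau^2)$. For a convex quantiser only the energy of the centroids counts, and this can be far smaller than $\E|S|^2$.

For log-concave classes, thickness can replace noise. We use a comparison of Bizeul and Klartag \cite[Theorem 1.5]{bk}, in the optimal form given in \cite[Theorem 1.2]{bizeulMM}. Let $Y$ be log-concave with mean $0$ and covariance $\Id$. Let $\|\cdot\|$ be a gauge, that is, a finite, nonnegative, convex and positively homogeneous function. Then
\begin{equation}\label{eq:gauge}
\E\|Z\|\leq C\sqrt{\log n}\;\E\|Y\| .
\end{equation}

\begin{thm}[Compactness without noise]\label{thm:thick}
Let Assumption \ref{as:lc} hold and let all classes be $r$-thick. With $\sigma^2=cr^2/\log n$,
\[
\sum_j\exp(-|m_j|^2/\sigma^2)\leq4 .
\]
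In particular, if all $p_j\leq e^{-H}$, then $\Pr(|m_J|^2<\sigma^2H/2)\leq4e^{-H/2}$.
\end{thm}
{\it Proof of Theorem \ref{thm:thick}}. Let $\|\cdot\|$ be the gauge of $K_j-m_j$. It is finite because $m_j$ is an interior point, and $\|X-m_j\|\leq1$ on $K_j$. Apply (\ref{eq:gauge}) to $\Sigma_j^{-1/2}(X-m_j)$ under $P_j$ and to the gauge $\|\Sigma_j^{1/2}\cdot\|$. Since $\Sigma_j^{1/2}Z$ is distributed as $rZ$ plus an independent centred vector, Jensen's inequality gives
\[
\E\|rZ\|\leq\E\|\Sigma_j^{1/2}Z\|\leq C\sqrt{\log n}.
\]
For small $c$, Markov's inequality then gives $\Pr(m_j+\sigma Z\in K_j)\geq1/2$. The relative entropy between the laws of $m_j+\sigma Z$ and $\sigma Z$ is $|m_j|^2/(2\sigma^2)$. So (F4) yields $\Pr(\sigma Z\in K_j)\geq\frac14e^{-|m_j|^2/\sigma^2}$, and these probabilities sum to at most one. It follows that at most $4e^{H/2}$ classes have $|m_j|^2<\sigma^2H/2$. $\square$

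\subsection{Learning almost every class}

We consider two rules. The \emph{perceptron rule} has a parameter $R$. Put $\lambda=1/(R\sqrt{nk})$, and let $\Pi$ be the projection onto the centred ball of radius $1/R$. The rule computes
\[
v_1=0,\qquad v_{i+1}=\Pi\big(v_i+\lambda x_i\mathbf 1\{(v_i,x_i)<1\}\big),\qquad\bar v=\frac1k\sum_{i=1}^kv_i ,
\]
and accepts $y$ if $(\bar v,y)\geq1/2$. The \emph{mean rule} has a parameter $\vartheta$. It computes $\bar x=\frac1k\sum_ix_i$ and accepts $y$ if $|(\bar x,y)|\geq\vartheta|\bar x|$.

\begin{thm}[Learning almost every class]\label{thm:learn}
Let Assumption \ref{as:scale} hold.

(a) Under Assumption \ref{as:noise}, let $H\geq1$ and $R=\tau\sqrt{2H}$. The perceptron rule has $\forget_j\leq4/R^2$ for all $j$, and
\[
\E\,\miss_J\leq2\eta(H)+\frac4{\sqrt H}+2\sqrt{\frac n{kR^2}} .
\]

(b) Under Assumption \ref{as:lc}, the mean rule has $\forget_j\leq\vartheta^{-2}$ for all $j$, and for every $R>0$
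\[
\E\,\miss_J\leq\Pr(|m_J|<R)+22\sqrt\vartheta\Big(\frac1R+\sqrt{\frac n{kR^4}}\Big)^{1/2}.
\]
\end{thm}
{\it Proof of Theorem \ref{thm:learn}}. Both bounds on forgetting follow from Chebyshev's inequality.

(a) We use the standard analysis of online gradient descent \cite{zinkevich}. Let $\ell_i(v)=(1-(v,x_i))_+$, and take $v^*=v_J^*$ from Theorem \ref{thm:compact}(c). Convexity of $\ell_i$ and contractivity of $\Pi$ give
\[
2\lambda\big(\ell_i(v_i)-\ell_i(v^*)\big)\leq|v_i-v^*|^2-|v_{i+1}-v^*|^2+\lambda^2|x_i|^2 .
\]
Sum over $i$ and take expectations, including over $J$. Given $J$, the example $x_i$ is independent of $v_i$. Also $\E|x_i|^2\leq n$. By Jensen's inequality, a fresh $y\sim P_J$ satisfies
\[
\E(1-(\bar v,y))_+\leq\eta(H)+\frac2{\sqrt H}+\frac1{2\lambda kR^2}+\frac{\lambda n}2 .
\]
The last two terms sum to $\sqrt{n/(kR^2)}$, and the probability of a miss is at most twice the left side.

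(b) Fix $j$ with $|m_j|\geq R$. The variable $(\bar x,m_j)$ is log-concave with mean $|m_j|^2$. Given $\bar x$, the variable $(\bar x,y)$ is log-concave with mean $(\bar x,m_j)$. Two applications of (F3) give, for every $\delta>0$,
\[
\miss_j\leq\Pr\big(|(\bar x,m_j)|\leq\delta|m_j|^2\big)+\frac{11\vartheta\,\E|\bar x|}{\delta|m_j|^2}\leq11\delta+\frac{11\vartheta}{\delta}\Big(\frac1R+\frac{\sqrt{\tr\Sigma_j/k}}{R^2}\Big).
\]
Average over $j$, use $\E\tr\Sigma_J\leq n$, and optimise $\delta$. $\square$

\begin{cor}\label{cor}
Let Assumption \ref{as:scale} hold and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let Assumption \ref{as:noise} hold and $\tau^2H\geq C_\varepsilon$. Then $k\geq C_\varepsilon n/(\tau^2H)$ examples give $\E\,\err_J\leq2\eta(H)+\varepsilon$.
\item If in addition $S$ is log-concave, then $k\geq C_\varepsilon n/(\tau^2H)^2$ examples give the same bound.
\item Let Assumption \ref{as:lc} hold, with $r$-thick classes of mass at most $e^{-H}$ and $r^2H\geq C_\varepsilon\log n$. Then $k\geq C_\varepsilon n\log^2n/(r^2H)^2$ examples give $\E\,\err_J\leq\varepsilon$.
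\end{enumerate}
\end{cor}
{\it Proof of Corollary \ref{cor}}. Assumption \ref{as:scale} forces $\tau,r\leq1$. The first claim is Theorem \ref{thm:learn}(a). For the second, $P$ is log-concave by (F1). By (\ref{eq:class}), (\ref{eq:xi}) and Markov's inequality,
\[
\Pr(|m_J|^2<\tau^2H)\leq\Pr(H-H_J+\xi_J>H/2)\leq2\eta(H)+2/H .
\]
Now apply Theorem \ref{thm:learn}(b) with $R^2=\tau^2H$ and $\vartheta^2=2/\varepsilon$. For the third claim use Theorem \ref{thm:thick} instead, with $R^2=\sigma^2H/2$. $\square$

By Remark \ref{rem:labels}, one can take $H=\log M$ whenever some convex classifier recognises $M$ equally likely classes with small error. The next theorem shows that the orders $n/H$ and $n/H^2$ are optimal, the first at least for $H\geq C\log n$.

\begin{thm}[Optimality]\label{thm:lower}
Let $C\leq d\leq n$, $N=\lfloor n/d\rfloor$ and $\tau^2=1/2$. In each case below, Assumptions \ref{as:scale} and \ref{as:noise} hold, and there is a family of convex partitions with $\eta(H)\leq C/\sqrt d$ for some $H\in[cd,d]$. Every rule, even one that knows $P$, satisfies the stated bound on some partition in the family.

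(a) For a suitable $P$: $\ \E\,\err_J\geq1-k/N-(2k+1)e^{-d/12}$.

(b) For $P=\gamma$, with $\frac12$-thick classes of mass $2^{-d}$: $\ \E\,\err_J\geq1-\sqrt{kd/N}$.
\end{thm}
{\it Proof of Theorem \ref{thm:lower}}. We choose the partition at random. The average error is at least one minus the total variation distance between the laws of $(x_1,\dots,x_k,y)$ for $y\sim P_J$ and for $y\sim P$. Only $Nd$ coordinates are used.

(a) Put $h=\lfloor d/20\rfloor$. For $g_1,\dots,g_d\in\mathbb F_2^h$ define codewords $\chi(a)=((-1)^{g_l\cdot a})_{l\leq d}$, $a\in\mathbb F_2^h$. Choose the $g_l$ distinct and nonzero, and so that distinct codewords differ in at least $d/4$ places. A random choice fails with probability at most $d^22^{-h}+2^he^{-d/8}<1$.

View a vector as $N$ rows of length $d$. Draw $(i,a)$ uniformly, and let $S$ have row $i$ equal to $\sqrt{N/2}\,\chi(a)$ and all other entries zero. Then $\E S=0$ and $\Cov S\preceq\Id/2$.

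Choose independent uniform shifts $\sigma_1,\dots,\sigma_N\in\mathbb F_2^h$, and put $L=a+\sigma_i$. Define the linear map
\[
T(x)=N^{-1/2}\sum_{i'=1}^N\chi(\sigma_{i'})\odot x^{(i')},
\]
where $x^{(i')}$ is a row and $\odot$ is the entrywise product. Let $J$ maximise $(T(X),\chi(j))$ over $j$. This is a convex partition.

We have $T(X)=(\chi(L)+Z')/\sqrt2$, with $Z'$ standard Gaussian in $\Real^d$. Hence $q=\Pr(J\neq L)\leq2^he^{-d/8}\leq e^{-d/12}$. Remark \ref{rem:labels} gives the bound on $\eta(h\log2)$. By the symmetry of the code, $J$ is uniform, and the laws of $X$ given $J=j$ and given $L=j$ are within total variation $q$. Replacing the former by the latter changes the error by at most $(2k+1)q$.

After this replacement, the row $i$ of the query differs from the rows of all examples with probability at least $1-k/N$. On that event $a=j+\sigma_i$ is uniform and independent of the examples, exactly as for a query from $P$. This proves (a).

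(b) Split the coordinates into $d$ blocks of size $N$. Choose an independent uniform unit vector $u_l$ in each block, and let $J$ record the signs of $(u_l,X)$. The classes have covariance at least $(1-2/\pi)\Id$. Their information density is a sum of $d$ i.i.d.\ terms with positive mean and finite variance, which gives the bound on $\eta(\E\iota)$. By symmetry we may take all signs of the class to be positive.

Consider one block. Let $D_k$ be the relative entropy of $k$ examples with respect to $\gamma^{\otimes k}$. Let $\rho$ be the inner product of two independent uniform unit vectors. Bounding relative entropy by the logarithm of the second moment of the density,
\[
D_k\leq\log\E\Big(1+\frac2\pi\arcsin\rho\Big)^k\leq\log\E\cosh(k\rho)\leq\frac{k^2}{2N}.
\]
The relative entropy between the two laws of $(x_1,\dots,x_k,y)$ is $D_{k+1}-D_k$. It is nondecreasing in $k$, since discarding an example cannot increase it. It is therefore at most $D_{2k}/k\leq2k/N$. Add over the $d$ independent blocks and apply Pinsker's inequality. $\square$

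\subsection{Learning every class}

Some convex classes are not compact. A centred ball is an example. We now treat all of them when $P=\gamma$.

Let $K$ be convex with $0<\gamma(K)<1$, and put $H_K=\log(1/\gamma(K))$. In this subsection $X$ has law $\nu=\gamma(\cdot\,|K)$, mean $m$ and covariance $\Sigma$. Define
\[
G=n-\tr\Sigma+|m|^2 .
\]
By (F2), $G\geq|m|^2$. Let $\nu_t=e^{u_t}\gamma$ be the law of $Y_t=e^{-t}X+\sqrt{1-e^{-2t}}Z$. For $t>0$ put
\[
D(t)=\KL(\nu_t\|\gamma),\qquad I(t)=\E|\nabla u_t(Y_t)|^2,\qquad s(t)=\frac1{e^{2t}-1},\qquad Q(t)=\frac{I(t)}{s(t)} .
\]
We recall that $D\leq H_K$ and $D(t)=\int_t^\infty I$.

Part (i) of the next lemma uses the frequency method of Agmon and Nirenberg \cite{an}. For related uses of log-concavity along the heat flow, see \cite{toscani,kp,bizeulJ}.

\begin{lem}\label{lem:flow}
(i) The function $\log D$ is convex.

(ii) $Q\leq G$ and $Q'\geq-2G$.

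(iii) Suppose $\nu$ is $r$-thick, $H_K\geq3$ and $G\leq n$. Put $t_0=r^2/(16000n^3)$ and $\Lambda=\log(1/t_0)$. Then $D(t_0)\geq H_K/2$ and $G\geq H_K/\Lambda$.
\end{lem}
{\it Proof of Lemma \ref{lem:flow}}. Write $v=\nabla u_t$ and $B=\nabla^2u_t$, evaluated at $Y_t$ inside expectations. Since
\[
e^{u_t(y)}=\gamma(K)^{-1}\Pr\big(e^{-t}y+\sqrt{1-e^{-2t}}Z\in K\big),
\]
Lemma \ref{lem:key} gives $-s\,\Id\preceq B\preceq0$. Higher derivatives of $u_t$ are multiples of cumulants of laws as in (F2). They are therefore bounded, locally uniformly in $t>0$. Also $\nu_t\leq\gamma/\gamma(K)$. This justifies the differentiations and integrations by parts below.

(i) Let $\mathcal A=\Delta+(v-y)\cdot\nabla$, so that $\E\,g\mathcal Ah=-\E(\nabla g,\nabla h)$. Let $\tilde\partial=\partial_t-v\cdot\nabla$. The equation $\partial_tu=\Delta u-(y,\nabla u)+|\nabla u|^2$ gives
\[
\frac d{dt}\E g=\E\tilde\partial g,\qquad\tilde\partial v=\mathcal Av-v,\qquad\tilde\partial B=\nabla(\mathcal Av)-B+B^2 .
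\]
With $W=\E\tr B^2$ it follows that
\begin{equation}\label{eq:ode}
I'=-2W-2I,\qquad W'=-2\E|\mathcal Av|^2-2W+2\E\tr B^3 .
\end{equation}
Here $\tr B^3\leq0$, and $W^2=(\E(v,\mathcal Av))^2\leq I\,\E|\mathcal Av|^2$. Also $I>0$ because $\nu\neq\gamma$. Hence $(W/I)'\leq0$, so $\log I$ is convex. By H\"older's inequality, $D(t)=\int_0^\infty I(t+t')\,dt'$ is log-convex too.

(ii) Integration by parts gives
\[
\E v=\E Y_t=e^{-t}m,\qquad\E(v,Y_t)=\E|Y_t|^2-n\geq-G,\qquad-\E\tr B=I-\E(v,Y_t).
\]
The bounds on $B$ imply $|v(y)-v(y')|^2\leq-s\,(v(y)-v(y'),y-y')$. Apply this to two independent copies of $Y_t$:
\[
\E|v-\E v|^2\leq s\,(n-\tr\Cov Y_t)=se^{-2t}(n-\tr\Sigma).
\]
Since $e^{-2t}\leq\min\{s,1\}$, we get $I\leq sG$. Next, $W\leq-s\,\E\tr B\leq s(I+G)$. So (\ref{eq:ode}) gives
\[
Q'=2e^{2t}I+I'/s\geq2e^{2t}I-2I/s-2I-2G=-2G .
\]

(iii) By (F3), the closure of $K$ contains the ball of radius $r/e$ about $m$. Let $a=1/(8n)$ and $K'=m+(1-a)(K-m)$. A change of variables and Jensen's inequality give
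\[
\nu(K')=(1-a)^n\,\E\exp\big(a(X,X-m)-a^2|X-m|^2/2\big)\geq(1-a)^n\geq7/8 .
\]
Every point within $ar/e$ of $K'$ lies in the closure of $K$. Since $\E|X|^2\leq2n$, we have $\E|Y_{t_0}-X|^2\leq4nt_0\leq(ar/e)^2/8$. Hence $\nu_{t_0}(K)\geq3/4$, and (F4) gives $D(t_0)\geq\frac34H_K-\log2\geq H_K/2$. Finally, $\int_{t_0}^\infty s\leq\Lambda/2$, so (ii) gives $D(t_0)\leq G\Lambda/2$. $\square$

The next rule accepts a ball around the single example. Its statistic combines the squared norm and the mean, the two quantities used for testing in \cite{dns}.

\begin{thm}[One example]\label{thm:one}
Let $\varepsilon\in(0,1)$ and $\vartheta^2=8/\varepsilon$. Given one example $x$, accept $y$ if
\[
|y-x|^2\leq n+|x|^2-\vartheta\sqrt{n+|x|^2}.
\]
There is a constant $A_\varepsilon$ such that $\err\leq\varepsilon$ whenever $G\geq A_\varepsilon\sqrt n$. In particular, for $n\geq n_\varepsilon$ this one rule learns every $r$-thick convex class with $H_K\geq C_\varepsilon\sqrt n\log(n/r)$.
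\end{thm}
{\it Proof of Theorem \ref{thm:one}}. Let $T=n-|y|^2+2(x,y)$. The rule accepts when $T\geq\vartheta\sqrt{n+|x|^2}$. For fixed $x$ and $y\sim\gamma$, the variable $T$ has mean $0$ and variance $2n+4|x|^2$. Hence $\forget\leq4/\vartheta^2=\varepsilon/2$.

For independent $x,y\sim\nu$ we have $\E T=G$. By (F2) in $\Real^{2n}$,
\[
\Var T\leq4\E|x-y|^2+4\E|y|^2\leq6(2n+G).
\]
Also $\E(n+|x|^2)\leq2n+G$. A miss requires $T<G/2$ or $\vartheta^2(n+|x|^2)>G^2/4$. Therefore
\[
\miss\leq(24+4\vartheta^2)(2n+G)/G^2,
\]
which proves the first claim. The second follows because Lemma \ref{lem:flow}(iii) gives $G\geq\min\{n,H_K/\Lambda\}$. $\square$

Below this threshold the worst case deteriorates quickly. No thickness is assumed in the next result.

\begin{thm}[The worst convex class]\label{thm:worst}
Let $\varepsilon\in(0,1/2]$, $n\geq n_\varepsilon$ and $H\geq C_\varepsilon\log n$. Then
\[
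c\,\frac{\sqrt n}H-2\log n\ \leq\ \log k_\varepsilon(n,H)\ \leq\ C_\varepsilon\Big(\log n+\frac{\sqrt n}H\log^3n\Big).
\]
\end{thm}
{\it Proof of Theorem \ref{thm:worst}}.

{\it Upper bound.} Put $\delta=\varepsilon/4$ and $d=\lceil C_\varepsilon(1+\sqrt n\log^2n/H)\rceil$. Let $\mathcal F$ consist of the sets $\{p\geq0\}\subset\Real^{2n}$, with $p$ a polynomial of degree at most $d$, whose $\gamma\otimes\gamma$ measure is at most $\delta$. We claim that some member of $\mathcal F$ has $\nu\otimes\gamma$ measure at least $1-\delta$.

Granting this, append an independent Gaussian vector to each example and to the query. Accept the query if it lies in a member of $\mathcal F$ that contains the most examples. (For measurability, choose from a countable subfamily that is dense in $L^1(\gamma\otimes\gamma)$.) The VC dimension of $\mathcal F$ is at most $(2n+1)^d$. With $k=\lceil C(2n+1)^d/\delta^2\rceil$, the expected uniform deviation of empirical frequencies is at most $\delta$ \cite[Section 8.3]{vershynin}. Thus $\miss\leq3\delta$ and $\forget\leq\delta$, as required.

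To prove the claim, put $r=\delta^{3/2}$ and $\bar G=A_\delta\sqrt n$. If $\nu$ has variance below $r^2$ in a unit direction $e$, use the slab $|(e,x-m)|\leq\delta$. If $G\geq\bar G$, use one of the balls from Theorem \ref{thm:one}. Both sets have degree two. In the remaining case $\nu$ is $r$-thick and $G\leq\bar G\leq n$. Lemma \ref{lem:flow}(iii) then gives
\[
H\leq H_K\leq\bar G\Lambda\leq n,\qquad\Lambda\leq C_\varepsilon\log n .
\]
We add noise until the entropy is a constant, and then approximate by a polynomial.

{\it Step 1: entropy survives the noise.} Put $q=H/(2\Lambda)$ and $t_1=q/(12\bar G)\leq1/24$. We show that $D(t_1)\geq q/8$. This is clear if $D(t_1)\geq H/4$. Otherwise $t_1>t_0$ and $\int_{t_0}^{t_1}Qs\geq H/4$, so $Q\geq q$ at some time in $[t_0,t_1]$. By Lemma \ref{lem:flow}(ii), $Q\geq q-6\bar Gt_1=q/2$ on $[t_1,3t_1]$. On this interval $s\geq1/(8t_1)$, and integration gives $D(t_1)\geq q/8$.

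{\it Step 2: choice of the noise level.} Define the constants
\[
a=1+\log(4/\delta),\qquad D_0=1+44a/\delta,\qquad b=4(D_0+1)/\delta .
\]
The assumption on $H$ ensures $q/8\geq D_0$. So $D(t_2)=D_0$ for some $t_2\geq t_1$. Since $\log D$ is convex and $D\leq n$,
\begin{equation}\label{eq:fisher}
I(t_2)=-D_0(\log D)'(t_2)\leq\frac{D_0\log n}{t_1}\leq C_\varepsilon\frac{\sqrt n\log^2n}H .
\end{equation}

{\it Step 3: the noisy class is still separable.} Let $u=u_{t_2}$ and $U=u(Y_{t_2})$, so that $\E U=D_0$. Let $\mathcal E$ be an independent standard exponential variable. Then $U-\mathcal E$ has density $x\mapsto e^x\gamma(u>x)$, which is log-concave by (F1). Its mean is $D_0-1$. By (F3),
\[
\Pr(U<a)\leq\Pr(U-\mathcal E<a)\leq e^{-a}+\frac{11a}{D_0-1}\leq\frac\delta2 .
\]
Since $\Pr(U<-x)\leq e^{-x}$, we have $\E U_+\leq D_0+1$, and so $\Pr(U>b)\leq\delta/4$. Also $\gamma(u>a-1)\leq e^{1-a}=\delta/4$.

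{\it Step 4: approximation.} Let $g=\min\{1,(u-a+1)_+\}$. Wherever $\nabla g\neq0$ we have $e^u\geq1$, so $\int|\nabla g|^2d\gamma\leq I(t_2)$. As in \cite{kos}, truncate the Hermite expansion of $g$ at degree $d$. The resulting polynomial $p$ satisfies $\int(g-p)^2d\gamma\leq I(t_2)/d$. Consequently
\[
\gamma(p\geq\tfrac12)\leq\frac\delta4+\frac{4I(t_2)}d,\qquad\nu_{t_2}(p<\tfrac12)\leq\frac{3\delta}4+\frac{4e^bI(t_2)}d .
\]
By (\ref{eq:fisher}) and the choice of $d$, both are at most $\delta$. The polynomial $p(e^{-t_2}x+\sqrt{1-e^{-2t_2}}z)-\frac12$ in $(x,z)$ proves the claim.

{\it Lower bound.} We use a Poisson version of Nazarov's random polytope \cite{nazarov}, compare \cite{kos}. Put $z^2=10^{-3}\sqrt n/H$. We may assume $z^2\geq2$, since otherwise the bound is trivial. In particular $H\leq\sqrt n$. Let $\mathbb B$ be the centred ball of radius $\rho=\sqrt n+4$.

Draw vectors $g$ from a Poisson process of intensity $\lambda\gamma$, where $\lambda=2H/\bar\Phi(z)$. Say that $g$ \emph{cuts} $x$ if $(g,x)>z\rho$. Let $K$ be the set of points of $\mathbb B$ that are not cut. It is convex and contains a neighbourhood of the origin.

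For $x\in\mathbb B$ we have $\pi(x)=\Pr(x\in K)=e^{-h(|x|)}$, where $h(t)=\lambda\bar\Phi(z\rho/t)$. Here $h(\rho)=2H$. The function $w^2\varphi(w)$ decreases for $w\geq z$, and $\varphi(z)\leq2z\bar\Phi(z)$. Hence for $t\leq\rho$
\[
0\leq h'(t)\leq\lambda z\varphi(z)/\rho\leq4Hz^2/\rho\leq0.004 .
\]
Thus $1\leq e^{2H}\pi(x)\leq e^{0.004(\rho-|x|)}$ on $\mathbb B$. Put $V=\E\gamma(K)=\int_{\mathbb B}\pi\,d\gamma$. Gaussian concentration of $|Z|$ gives $\gamma(\mathbb B)\geq1-e^{-8}$ and $0.99\leq e^{2H}V\leq1.03$. It follows that $\tilde\gamma=\mathbf 1_{\mathbb B}\pi\gamma/V$ is within total variation $0.03$ of $\gamma$, and that $\Pr(\gamma(K)>e^{-H})\leq1.03e^{-H}$.

Let $N=k+1$, fix $x_1,\dots,x_N\in\mathbb B$, and let $E$ be the event that they all lie in $K$. Then $\Pr(E)\geq\prod_i\pi(x_i)$. For $y\in\mathbb B$,
\[
\Pr(y\in K\,|\,E)\leq\pi(y)\exp\Big(\lambda\sum_i\gamma\{g:\ g\text{ cuts both }x_i\text{ and }y\}\Big).
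\]
If $(x_i,y)\leq\rho^2/8$, then $|x_i+y|\leq3\rho/2$. The $i$th term of the sum is then at most $\bar\Phi(4z/3)\leq e^{-z^2/3}\bar\Phi(z)$. The points $y$ violating this condition for some $i$ have Gaussian measure at most $Ne^{-n/128}$. Therefore
\[
\E[\gamma(K)\,|\,E]\leq Ve^\zeta,\qquad\zeta=2NHe^{-z^2/3}+2Ne^{2H-n/128}.
\]
By Jensen's inequality, the joint density of $N$ examples from the random class, relative to $\gamma^{\otimes N}$, is
\[
\E\big[\mathbf 1_E\,\gamma(K)^{-N}\big]\geq\Pr(E)\,(Ve^\zeta)^{-N}\geq e^{-N\zeta}\prod_i\frac{\pi(x_i)}V .
\]
Their law is thus within total variation $N\zeta$ of $\tilde\gamma^{\otimes N}$.

Suppose $N\leq e^{z^2/6}/n$. Then $N\zeta\leq0.01$ for large $n$. The laws of $(x_1,\dots,x_k,y)$ for $y$ from the class and for $y\sim\gamma$ are then within total variation $0.05$. So every rule has average error at least $0.95$. A solution of Problem \ref{prob:all} would have average error at most $\frac12+2.06e^{-H}<0.95$. Hence $k_\varepsilon(n,H)+1>e^{z^2/6}/n$, which gives the lower bound. $\square$

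\subsection{Discussion}

\subsubsection{Prototypes}

Nearest-prototype classifiers have convex cells, and G\"ardenfors \cite{gardenfors} made convexity a defining property of natural concepts. Theorem \ref{thm:compact} supplies a converse: informative convex categories have informative prototypes, their centroids. This does not require neural collapse, and within-class variance may remain almost as large as the total variance.

If $\Sigma_j\preceq\Id$, as for Gaussian data, then $(\bar x,y)$ has mean $|m_j|^2$ and variance at most $2|m_j|^2+n/k$ on class $j$. The absolute value in the mean rule can then be dropped, leaving a rule of the form used in \cite{source}.

\subsubsection{Typical and exceptional classes}

Take Gaussian data and $H=n^\beta$ with $0<\beta<1/2$. In a partition into thick convex classes of mass $e^{-H}$, almost every class is learned from $n^{1-2\beta+o(1)}$ examples, and this exponent is optimal. The worst class of the same mass needs $\exp(n^{1/2-\beta+o(1)})$ examples. For $\beta>1/2$, one example suffices for every thick class. The suggestion in \cite{source} that some classes need exponentially large samples thus holds, in stretched-exponential form, even within convex classes. Such classes can make up only a small part of any thick convex partition into classes of that mass.

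\subsubsection{Limitations}

Theorems \ref{thm:one} and \ref{thm:worst} are proved only for Gaussian data. The two bounds in Theorem \ref{thm:worst} differ by logarithmic factors, and we make no claim about the running time of the rule used there. Some condition on information or thickness is needed in Problem \ref{prob:most}: parallel thin slabs can be arbitrarily rare while their centroids stay at distance of order one. We do not know whether the logarithm in Theorem \ref{thm:thick} can be removed when $P$ itself is log-concave.

\section{Conclusion}\label{sec:conclusion}

For noisy latent data, the compactness on which few-shot learning relies follows from the existence of one informative convex classifier. The more classes such a classifier can tell apart, the fewer examples each of them needs: order $n/\log M$ in general, and order $1+n/\log^2M$ for log-concave data. Individual convex classes can be much harder. For Gaussian data they all become learnable from one example, unless they are flat, once their mass falls below about $e^{-\sqrt n}$.

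\end{document}
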